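# Conditions Under Which Decentralized Optimal Merging Control Never Amplifies a Slowdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers Connected and Automated Vehicles (CAVs) that approach a merging point and plan one after another, each minimizing a weighted sum of travel time and squared acceleration under a speed-dependent safety constraint. We ask whether a slowdown can deepen as it passes from one CAV to the next. We assume that CAVs enter with the safety constraint inactive and hold their speed after merging. We prove that a slowdown cannot deepen if any one of three conditions holds: entries on each road are at least one reaction time apart; the standstill distance exceeds an explicit bound; or the speed limits differ by a factor of at most four and the weight on time is below an explicit bound. No CAV is then slower than the lowest entry speed in its string or the lowest exit speed of a CAV in that string that yields to the other road. This holds for any number of CAVs and constrained arcs, with all speed and acceleration limits imposed. The threshold of one reaction time is sharp, and the conclusion can fail behind a single non-optimal vehicle. For traffic on one road, we also give explicit conditions under which every CAV has a feasible problem and no speed or acceleration limit is ever reached.

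## I. INTRODUCTION

A main argument for automating traffic at merging points is that it should remove stop-and-go driving. In the decentralized framework of Xiao and Cassandras [1], each CAV learns the plans of the CAVs ahead of it and then minimizes its own travel time and energy consumption. Nothing in this objective discourages a CAV from braking more than its predecessor did. It may even gain by falling back, so as to accelerate earlier. Since each plan constrains the next, such undershoots could accumulate into a jam.

The analysis in [1] gives conditions under which the safety constraint stays inactive, and constructs constrained arcs when it does not. It also shows that a constrained arc respects the control bounds if it starts within them. Conditions that keep the speed constraints inactive on the unconstrained solution were added in [2]. For a fixed terminal time, the activation of speed and acceleration constraints is classified in [3], [4]. These activation tests concern a single vehicle whose safety constraint is inactive. They do not bound the speeds in a string of CAVs that constrain one another.

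For feedback controllers, the growth of disturbances along a string is the subject of string stability [5]. In receding horizon control, it can be prevented by adding constraints for that purpose [6]. The recent controller in [7] keeps each speed within the range of the predecessor's speed, up to an offset that may accumulate along the string. We know of no such guarantee for the optimal trajectories of [1].

In this paper, we prove one with no offset and no added constraint. Under any of the three conditions in the abstract, the lowest speed in a string occurs at the entrance, or at the merging point for a CAV that yields. An induction on lowest speeds cannot prove this, because an optimal CAV may undershoot a predecessor that never brakes. We show instead that an upper bound on *acceleration* passes from each CAV to the next, and that this bound removes the gain from falling back. The proofs do not assume that the number of arcs is finite.

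Section II formulates the problem. Section III proves the speed bound, derives braking and exit speed bounds, and shows that the main hypotheses are needed. Section IV evaluates the bounds for the parameters of [1], and Section V concludes.

## II. PROBLEM FORMULATION

We use the model of [1]. Two roads meet at a Merging Point (MP), and the last $L$ meters of each form the Control Zone (CZ). CAVs are indexed in order of arrival and cross the MP in that order. CAV $i$ enters at time $t_i^0$ with speed $v_i^0$, and reaches the MP at a free time $t_i^m$ with a free speed $v_i^m$. Its dynamics are

$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i(t_i^0)=0,\qquad x_i(t_i^m)=L. \tag{1}$$

**Objective** (Travel time and energy): Given $\beta>0$, CAV $i$ minimizes

$$J_i=\beta T_i+\frac12\int_{t_i^0}^{t_i^m}u_i^2\,dt,\qquad T_i=t_i^m-t_i^0. \tag{2}$$

**Constraint 1** (Safety): Let $i_p$ be the CAV directly ahead of $i$ on the same road when $i$ enters, if there is one. With reaction time $\varphi>0$ and standstill distance $\delta\ge0$,

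$$g_i:=x_{i_p}-x_i-\varphi v_i-\delta\ge0\quad\text{on }[t_i^0,t_i^m]. \tag{3}$$

**Constraint 2** (Safe merging): If $i$ is not the first CAV,

$$x_{i-1}(t_i^m)-L\ge\varphi v_i^m+\delta. \tag{4}$$

**Constraint 3** (Vehicle limitations): With $v_{\min}>0$ and $u_{\min}<0<u_{\max}$,

$$v_{\min}\le v_i\le v_{\max},\qquad u_{\min}\le u_i\le u_{\max}. \tag{5}$$

**Assumption 1:** $g_i(t_i^0)>0$ and $v_{\min}<v_i^0<v_{\max}$.

**Assumption 2:** Past the MP, a CAV keeps its exit speed for as long as it appears in another CAV's constraints.

Each CAV uses a minimizer of (2), given the trajectories of the earlier CAVs. Uniqueness is not needed. We consider CAVs up to the first infeasible problem, if there is one.

CAV $i$ *yields* if $i-1\ne i_p$ and (4) holds with equality. The *string* of $i$ consists of $i$, its predecessor $i_p$, the predecessor of $i_p$, and so on. Let

$$c_i=\min\Big(\{v_j^0: j\text{ in the string of }i\}\cup\{v_j^m: j\text{ in the string of }i,\ j\text{ yields}\}\Big).$$

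Our question is whether $v_i(t)\ge c_i$ at all times. Writing $\gamma=\sqrt{2\beta}$, we consider three alternative conditions:

- **(A)** $t_i^0-t_{i_p}^0\ge\varphi$ for every $i$ that has a predecessor.
- **(B)** $\delta\ge\frac12\varphi^2\min\{u_{\max},\gamma\}$.
- **(C)** $v_{\max}\le4v_{\min}$ and $\gamma<u_{\max}$.

In [1], the weight is normalized as $\beta=\alpha\max(u_{\max}^2,u_{\min}^2)/(2(1-\alpha))$. For symmetric control bounds, $\gamma<u_{\max}$ then means $\alpha<1/2$.

We will also use the unconstrained solution of [1]. For entry speed $w$ and elapsed time $s$, it is

$$u^\circ(s)=\frac{\beta}{W}(T^\circ-s),\qquad W(W-w)(2W+w)^2=\frac92\beta L^2,\qquad W-w=\frac{\beta (T^\circ)^2}{2W}. \tag{6}$$

Here $W=W(w)>w$ is the exit speed and $T^\circ$ is the travel time. We write $v^\circ$ for its speed and $J^\circ$ for its cost. Since $(u^\circ)^2/2=\beta(1-v^\circ/W)$, we have $0\le u^\circ<\gamma$ and $J^\circ\le2\beta T^\circ$.

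## III. DECENTRALIZED FRAMEWORK

We drop the index $i$ and write the subscript $p$ for $i_p$. A *contact time* is a zero of $g$. A *free interval* is a component of $(t^0,t^m)$ with the contact times removed. If there is no predecessor, we set $g=+\infty$. Let $\omega=(v_p-v)/\varphi$, so that $\dot g=\varphi(\omega-u)$ almost everywhere.

### A. Properties of a Single Optimal Trajectory

The predecessor need not be optimal in this subsection. We describe a trajectory by its *profile* $e(x)=v^2/2$, a change of variables familiar from path tracking [8]. Then $e'=u$ and

$$J(e)=\int_0^L\frac{\beta+e'^2/2}{\sqrt{2e}}\,dx. \tag{7}$$

This functional is strictly convex, and (5) is a convex constraint on $e$.

**Lemma 1:** Let $e$ be feasible. If $\tilde e\le e$, $\tilde e(0)=e(0)$ and $\tilde e$ satisfies (5), then $\tilde e$ is feasible.

*Proof:* Each position is reached no earlier and at no higher speed, and $x_p$ and $x_{i-1}$ are increasing. ∎

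**Lemma 2:** An optimal trajectory has the following properties.

(i) On each free interval, $v$ is a convex or concave function of time.

(ii) Take $u=\omega$ at contact times, and let $u$ be the right derivative of $v$ elsewhere. Then $u$ is continuous at every contact time in $(t^0,t^m)$. The limit $u(t^m-)$ exists and is nonpositive. If $t^m$ is a contact time, then $u(t^m-)\ge\omega(t^m)$.

(iii) If $g(t^m)>0$ and the CAV does not yield, then $v$ is nondecreasing on the last free interval.

(iv) Suppose $\sup u<u_{\max}$. Let $v$ be convex and not affine on a free interval, with $v>v_{\min}$ at its right end. Then $u$ is continuous on the interval, and there is $\lambda>0$ such that $\dot u=\lambda$ wherever $u>u_{\min}$ and $v>v_{\min}$.

*Proof:* (i) Otherwise $v$ is neither convex nor concave on some compact subinterval. Replacing $v$ by a chord lying above it raises $\int v\,dt$ and lowers the energy. Replacing it by a chord lying below it lowers both. A convex combination of these two changes preserves $\int v\,dt$ and (5), and lowers the energy. A small step toward this combination also preserves (3), contradicting optimality.

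(ii) We first exclude a corner, that is, a bound

$$e(x)\le e(x_1)+k(x-x_1)-\eta|x-x_1|,\qquad \eta>0,$$

near an interior point $x_1$. Such a bound forces $k\in[u_{\min},u_{\max}]$. Let $I$ be the component containing $x_1$ of the set where $e$ exceeds the line $e(x_1)-\varepsilon+k(x-x_1)$. Replace $e$ by this line on $I$, which is feasible by Lemma 1.

We have $|I|\le2\varepsilon/\eta$, $\int_I(e'-k)=0$ and $\int_I|e'-k|\ge2\varepsilon$. Hence $\int_I(e'^2-k^2)\ge2\eta\varepsilon$. The speeds on $I$ vary by $O(\varepsilon)$, so $J$ falls by at least $\eta\varepsilon/\sqrt{2e(x_1)}-O(\varepsilon^2)$, a contradiction. The same cut with $k=0$ excludes $e(x)\le e(L)-\eta(L-x)$ near $L$.

By (3), $v\le(x_p-x-\delta)/\varphi$, with equality at contact times. The right side is $C^1$ and has derivative $\omega$. Thus $u(t-)\ge\omega(t)$ if a free interval ends at the contact time $t$, and $u(t+)\le\omega(t)$ if one starts there. For $t<t^m$, a strict inequality would give a corner.

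By (i), on a free interval between two interior contact times, $u$ therefore lies between the end values of $\omega$. This proves continuity and the existence of $u(t^m-)$, even if contact times accumulate. The cut at $L$ gives $u(t^m-)\le0$.

(iii) Fix a position $x_0$ reached during this interval, and put $\hat e(x)=\max_{[x_0,x]}e$ for $x\ge x_0$. This profile satisfies (5), and it costs less than $e$ unless the two agree. Constraints (3) and (4) are strict beyond $x_0$, so a small step toward $\hat e$ is feasible. By convexity, $\hat e=e$.

(iv) Near the right end there is a subinterval on which no limit in (5) is active. A smooth variation there compensates any small change of $\int v\,dt$ at a cost proportional to that change. If $u$ had a jump, a chord of length $\varepsilon$ across it would save energy of order $\varepsilon$ and change $\int v\,dt$ by $O(\varepsilon^2)$. So $u$ is continuous.

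Variations of $v$ with zero mean now give $\dot u=\lambda$, with a single constant, on the stated set. Outside that set $u\in\{u_{\min},0\}$. Since $u$ is nondecreasing and nonconstant, $\lambda>0$. ∎

Continuity of the control at the entry of a constrained arc was obtained from the junction conditions in [1], [9]. The direct argument above also covers active limits and accumulating contact times.

**Lemma 3:** On an optimal trajectory, $\min\{u(t^0+),-\gamma\}\le u\le\gamma$.

*Proof:* Let $k\in[u_{\min},u_{\max}]$ with $|k|\ge\gamma$. The cost of a stretch of road with speed change $\Delta v$ and duration $\Delta t$ is

$$\tfrac12\int(u-k)^2dt+k\,\Delta v-\big(\tfrac12k^2-\beta\big)\Delta t.$$

If $e$ lay above a chord of slope $k$, the chord would be feasible by Lemma 1. It would have the same $\Delta v$, a longer duration and a zero first term, so it would be cheaper. Hence $f=e-kx$ never exceeds, at an intermediate point, both of its values at the ends of an interval.

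If $\gamma<u_{\max}$, take $k=\gamma$. By Lemma 2(ii), $f$ is strictly decreasing near $L$, so it is nonincreasing everywhere. If $u_{\min}\le k<\min\{u(t^0+),-\gamma\}$, then $f$ is strictly increasing near $0$, so it is nondecreasing everywhere. The remaining cases follow from (5). ∎

**Lemma 4:** Let $\gamma\le u_{\max}$ and $w\ge v^0$. At every position, the optimal speed is at most that of (6) with entry speed $w$. In particular, $v\le W(w)$ and $T\ge T^\circ$.

*Proof:* The profile $e^\circ$ of (6) satisfies the Euler–Lagrange equation $v\dot u-u^2/2+\beta=0$ of (7) and the boundary condition $u=0$ at $L$. By strict convexity, it is the unique minimizer of (7) with its initial value.

We use the standard truncation argument for obstacle problems [10]. By Lemma 1, $\min(e,e^\circ)$ is feasible and so costs at least $J(e)$. Since

$$J(\min(e,e^\circ))+J(\max(e,e^\circ))=J(e)+J(e^\circ),$$

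we get $J(\max(e,e^\circ))\le J(e^\circ)$. Hence $e\le e^\circ$. ∎

**Lemma 5:** Let $t_1\le t^m$ be a contact time with $u(t_1-)=\omega(t_1)$. Suppose that, for some $\lambda$,

$$u(t)\le u(t_1-)-\lambda(t_1-t)+o(t_1-t)\quad\text{as }t\uparrow t_1. \tag{8}$$

If $u_p\le G$ almost everywhere just before $t_1$, with $G$ continuous, then $G(t_1)\ge u(t_1-)+\varphi\lambda$.

*Proof:* With $\sigma=t_1-t$,

$$\dot g=v_p-v-\varphi u\ge\big(u(t_1-)+\varphi\lambda-G(t_1)\big)\sigma-o(\sigma).$$

If the coefficient of $\sigma$ were positive, $g$ would be negative just before $t_1$. ∎

### B. Propagation Along a String

Fix one of the conditions (A), (B), (C), and define accordingly

$$G^c=\frac{v-c}{t-t^0}\ \ \text{(A)},\qquad G^c=\frac{v^2-c^2}{2x}\ \ \text{(B)},\qquad G^c=\frac{2(v-c)(v+2c)}{3x}\ \ \text{(C)}. \tag{9}$$

Each is the acceleration of a reference vehicle that entered at speed $c$ and now has speed $v$. In (A) it has accelerated uniformly for the same time, and in (B) over the same distance. In (C) it has covered the same distance with constant jerk, starting from zero acceleration.

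**Definition 1:** A CAV is *$c$-regular* if $v\ge c$ and $u\le G^c$ for almost all $t>t^0$.

Past the MP, the second inequality follows from the first by Assumption 2. Moreover,

$$G^c<G^d\quad\text{whenever }v_{\min}\le d<c. \tag{10}$$

In case (C), this holds because

$$(v-d)(v+2d)-(v-c)(v+2c)=(c-d)(2c+2d-v)$$

and $v\le4v_{\min}$. Hence a $c$-regular CAV is also $d$-regular.

**Lemma 6:** Let $c>v_{\min}$, and let the predecessor be absent or $c$-regular. If an optimal CAV has $v^0\ge c$ and $v^m\ge c$, then it is $c$-regular.

*Proof:* Fix $d\in(v_{\min},c)$. Write $G^d=P/Q$, with $Q=t-t^0$ in case (A) and $Q=x$ otherwise, and let $R=P-Qu$.

It suffices to prove $R>0$ on $(t^0,t^m)$. Indeed, letting $d\uparrow c$ then gives $u\le G^c$. If $v$ ever fell below $c$, it would keep decreasing, contrary to $v^m\ge c$.

By Lemma 2, $R$ is right continuous and is positive near both ends of $(t^0,t^m)$. Suppose there is a first time $t^*$ with $R(t^*)\le0$. At an interior contact time, $v+\varphi u=v_p\ge c$. This gives two facts:

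- (F1) At an interior contact time with $R\le0$, we have $u>0$. Otherwise $v\ge c$, and so $R>0$.
- (F2) At the right end $t_1$ of a free interval, either $u(t_1-)>0$ or $v(t_1)\ge c$.

*Cases (A) and (B).* Here $\dot P=\dot Qu$, so $dR=-Q\,du$ and $R$ is monotone on each free interval. If $t^*$ is a contact time, put $t_1=t^*$. Otherwise $R$ is nonincreasing on the free interval containing $t^*$, and we let $t_1$ be its right end.

In both cases, $t_1$ is an interior contact time, $R(t_1)\le0$, and $R(t)\ge R(t_1)$ just before $t_1$. The last inequality gives

$$Q(t)\big(u(t)-u(t_1)\big)\le\int_{t_1}^t\dot Q\,\big(u-u(t_1)\big)\,ds=o(t_1-t).$$

Thus (8) holds with $\lambda=0$, and Lemma 5 gives $G_p^c(t_1)\ge u(t_1)$.

At $t_1$ we have $u>0$ by (F1), $P\le Qu$, and $v_p=v+\varphi u$. In case (A),

$$v_p-d\le(t_1-t^0+\varphi)u\le(t_1-t_p^0)u.$$

In case (B), Lemma 3 gives $\varphi^2u/2\le\delta$, so

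$$\tfrac12(v_p^2-d^2)\le u\big(x+\varphi v+\tfrac12\varphi^2u\big)\le ux_p.$$

In both cases $G_p^d(t_1)\le u(t_1)$, which contradicts (10).

*Case (C).* For a level $m$, let $R_m=\frac23(v-m)(v+2m)-xu$, so that $R=R_d$. Then

$$dR_m=\tfrac13u(v+2m)\,dt-x\,du. \tag{11}$$

Wherever $\dot u=\lambda$, the derivative $\ddot R_m=\frac13\big(u^2-2\lambda(v-m)\big)$ is constant.

We will find an interior contact time $t_1$, a level $m\in[v_{\min},d]$ and $\lambda>0$ such that (8) holds and, at $t_1$,

$$R_m\le0,\qquad \tfrac13u(v+2m)-\lambda x\le0,\qquad u^2\le2\lambda(v-m). \tag{12}$$

Suppose first that $t^*$ is a contact time. Then $R(t^*)=0$, and (F1) gives $u>0$ and hence $v>d$. Take $t_1=t^*$, $m=d$ and

$$\lambda=\dot G^d(t^*)=\frac{u(v+2d)}{3x}=\frac{u^2}{2(v-d)}.$$

Then (12) holds with equalities, and (8) follows from $u<G^d$ before $t^*$.

Now let $t^*$ lie in a free interval with right end $t_1$. The speed cannot be concave there:

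- If $u(t^*)\ge0$, then (11) makes $R$ nondecreasing up to $t^*$, which is impossible.
- If $u(t^*)<0$, then $v<d$ and $u<0$ from $t^*$ up to $t_1$, contrary to (F2).

So $v$ is convex and not affine. Either $u(t^*)>0$ or $v(t^*)\le d$, and in both cases convexity and (F2) give $u(t_1-)>0$. Hence $t_1$ is an interior contact time. By Lemma 3, Lemma 2(iv) applies and supplies a $\lambda>0$ satisfying (8). There are two possibilities.

- If $u(t^*)>0$, then $R(t^*)=0$ and $\dot R(t^*)\le0$. Together these give $u^2\le2\lambda(v-d)$. Thus $R$ is concave on $[t^*,t_1]$, and (12) holds with $m=d$.
- If $u(t^*)\le0$, let $s$ be the last zero of $u$ before $t_1$, and take $m=v(s)\le d$. Then $R_m(s)=0$, $\dot R_m(s+)=-\lambda x(s)\le0$, and $\ddot R_m=0$ on $(s,t_1)$. Again (12) holds.

At $t_1$ we have $v_p=v+\varphi u$ and $x_p\ge x+\varphi v$, with $u>0$. Expanding and using (12),

$$\begin{aligned}\tfrac23(v_p-m)(v_p+2m)-(u+\varphi\lambda)x_p&\le R_m+\varphi\big(\tfrac13u(v+2m)-\lambda x\big)+\varphi^2\big(\tfrac23u^2-\lambda v\big)\\&\le\tfrac13\varphi^2\lambda(v-4m)\le0.\end{aligned}$$

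By (10), $G_p^c<G_p^m\le u+\varphi\lambda$ at $t_1$. This contradicts Lemma 5. ∎

We can now state the main result.

**Theorem 1:** Under Assumptions 1–2 and any one of (A), (B), (C), every CAV satisfies

$$v_i(t)\ge c_i\quad\text{for all }t\in[t_i^0,t_i^m].$$

If $c_i>v_{\min}$, then CAV $i$ is $c_i$-regular.

*Proof:* We use induction along the string. There is nothing to prove if $c_i=v_{\min}$. Otherwise the predecessor is absent or $c_i$-regular, since $c_{i_p}\ge c_i$. By Lemma 6, it remains to show that $v^m\ge c_i$.

Suppose $v^m<c_i$. Then the CAV does not yield, by the definition of $c_i$. Also $v\ge v^m$ throughout. This follows from (5) if $v^m=v_{\min}$, and from Lemma 6 with $c=v^m$ otherwise.

If $t^m$ were a contact time, we would have $u(t^m-)\ge\omega(t^m)>0$, contrary to Lemma 2(ii). So $g(t^m)>0$. By Lemma 2(iii), $v$ is nondecreasing on the last free interval, and hence equals $v^m$ there.

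Since $v^0>v^m$, this interval starts at a contact time. At that time $0=u=(v_p-v^m)/\varphi>0$, a contradiction. ∎

**Remark 1:** Theorem 1 in [1] requires $v_i^0\le v_{i_p}^0$ and a headway of at least $\varphi+\delta/v_i^0$, and these keep (3) inactive. Condition (A) asks for less and allows any pattern of constrained arcs. Conditions (B) and (C) place no restriction on arrivals beyond Assumption 1.

### C. Braking and Vehicle Limitations

**Theorem 2:** Under the hypotheses of Theorem 1, let $\gamma<u_{\max}$ and $c_i>v_{\min}$. If CAV $i$ does not yield, then throughout its trajectory

$$u_i(t)\ge-\frac{v_i(t)-c_i}{\varphi}. \tag{13}$$

If it yields, (13) holds up to any contact time in $(t_i^0,t_i^m)$. Consequently, if it does not yield or has such a contact time,

$$-\max\Big\{\gamma,\frac{v_i^0-c_i}{\varphi}\Big\}\le u_i\le\gamma.$$

*Proof:* The last statement follows from (13) at entry and Lemma 3.

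Let $c=c_i$ and $q=v+\varphi u$. We must show that $q\ge c$. This holds at interior contact times, where $q=v_p$. By Theorem 1, it also holds wherever $u\ge0$. In view of Lemma 2(iii), only free intervals that end at a contact time $t_1$ remain. There $q(t_1-)\ge v_p(t_1)\ge c$.

If $v$ is concave on such an interval, then $q$ is nonincreasing once $u<0$, and we are done.

Otherwise Lemma 2(iv) shows that $u$ is the maximum of $u_{\min}$ and an affine function with slope $\lambda>0$. Thus $q$ is convex. Suppose that $q<c$ somewhere. Then $q$ returns to $c$ at a time $t'\le t_1$, with left derivative $k>0$, and $u$ is affine from just before $t'$ until $t_1$. Put

$$\sigma=t_1-t',\qquad \kappa=k+\lambda\sigma=u(t_1-)+\varphi\lambda>0.$$

*The case $t_1<t^m$.* Let $Y=x(t')+\varphi v(t')+\delta$, so that $Y>\varphi c$. Since $q$ is the derivative of $x+\varphi v+\delta$, we have at $t_1$

$$v_p=c+k\sigma+\tfrac12\lambda\sigma^2,\qquad x_p=Y+c\sigma+\tfrac12k\sigma^2+\tfrac16\lambda\sigma^3.$$

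We show that $G_p^c(t_1)<\kappa$, which contradicts Lemma 5.

In case (A), $v_p-c\le\kappa\sigma<\kappa(t_1-t_p^0)$.

In case (B), $\frac12(v_p^2-c^2)=\int_{t'}^{t_1}q\dot q\,dt\le\kappa(x_p-Y)<\kappa x_p$.

In case (C),

$$\tfrac23(v_p-c)(v_p+2c)-\kappa x_p=-kY+(kc-\lambda Y)\sigma+\tfrac16k^2\sigma^2.$$

Since $v(t')\ge c=q(t')$, we have $u(t')\le0$ and so $k\le\varphi\lambda$. The middle term is therefore nonpositive. Also $\lambda\sigma^2/2\le v_p-c\le3c$, so the last term is at most $k\varphi c<kY$. The sum is negative.

*The case $t_1=t^m$.* Here the CAV does not yield, and its predecessor has a constant speed $V$ near $t^m$. If $q(t^m-)=V$, then Lemma 5 with $G=0$ contradicts $\kappa>0$.

If $q(t^m-)>V$, then $\dot g(t^m-)<0$. Small changes of the final cubic arc that keep $g=0$ at the exit time are then feasible. The cost of this arc has derivative $\beta+\lambda v-u^2/2$ with respect to exit time, and derivative $u$ with respect to exit speed. This gives the transversality condition, as in [1]:

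$$\beta+\lambda v-\tfrac12u^2+uV/\varphi=0\quad\text{at }t^m.$$

However, $\varphi\lambda>-u\ge0$ and $v-V>-\varphi u$. The left side is therefore at least $\beta+u^2/2>0$, a contradiction. ∎

**Theorem 3:** Let all CAVs use one road, with $i_p=i-1$, and let Assumptions 1–2 and one of (A), (B), (C) hold. Suppose the entry speeds lie in $[w_-,w_+]$, where

$$w_->v_{\min},\qquad W(w_+)<v_{\max},\qquad \gamma<\min\{u_{\max},|u_{\min}|\},\qquad w_+-w_-<\varphi|u_{\min}|.$$

Then every CAV has an optimal trajectory, and every such trajectory satisfies

$$w_-\le v_i\le W(w_+),\qquad-\max\Big\{\gamma,\frac{w_+-w_-}{\varphi}\Big\}\le u_i\le\gamma.$$

In particular, no limit in (5) is ever active.

*Proof:* Suppose inductively that $v_p\ge w_-$. The control $u=(w_--v)/\varphi$ satisfies (5) and gives $\dot g=v_p-w_-\ge0$, so the problem is feasible. The feasible profiles are uniformly Lipschitz and closed under uniform limits, and (7) is lower semicontinuous. Hence a minimizer exists. No CAV yields, so the bounds follow from Theorems 1–2 and Lemma 4. ∎

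### D. Exit Speeds at the Merging Point

Theorem 1 leaves one place inside the CZ where a new lowest speed can arise, namely the exit of a CAV that yields. We bound this speed in terms of the travel time. Below, the argument $s$ is the time since entry, and "no limit is active" means that (5) holds with a uniform margin.

**Lemma 7:** Suppose no limit is active on an optimal trajectory. Let $\psi\in C^2[0,T]$ satisfy $\psi(0)=\dot\psi(0)=0$ and $\psi+\varphi\dot\psi\ge0$. Suppose that $\dot\psi(T)=0$, or that $v^m$ is below the exit speeds of $i_p$ and $i-1$. Then

$$\int_0^Tu\,\ddot\psi\,ds\le\frac{\beta\psi(T)}{v^m}. \tag{14}$$

*Proof:* The hypotheses imply $\psi\ge0$. Replace $x$ by $x-\varepsilon\psi$ on $[0,T]$, and then continue at constant speed to the MP. On $[0,T]$, this does not increase $x+\varphi v$.

If $\dot\psi(T)=0$, the added segment reaches the original exit state at a later time. In the other case, the CAV is slower on this segment than both $i_p$ and $i-1$, which have passed the MP. Either way, (3) and (4) hold. The cost changes by

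$$\varepsilon\Big(\frac{\beta\psi(T)}{v^m}-\int_0^Tu\ddot\psi\,ds\Big)+O(\varepsilon^2),$$

which must be nonnegative. ∎

**Theorem 4:** Under Assumptions 1–2, suppose no limit is active for CAV $i$ and its exit speed is below those of $i_p$ and $i-1$. Then, whether or not (3) is active,

$$v^m+\frac{\beta\varphi T^2}{(4T+6\varphi)\,v^m}\ \ge\ v^0+\frac{3T+6\varphi}{2T+3\varphi}\Big(\frac LT-v^0\Big). \tag{15}$$

*Proof:* Take $\psi=s^2(K-s)$ with $K=T(T+3\varphi)/(T+2\varphi)$. The function $(\psi+\varphi\dot\psi)/s$ is concave, positive at $0$ and zero at $T$, so Lemma 7 applies. We have $\psi(T)=\varphi T^3/(T+2\varphi)$ and

$$\int_0^Tu\ddot\psi\,ds=(2K-6T)(v^m-v^0)+6(L-Tv^0).$$

Substituting in (14) gives (15). ∎

The first CAV to exit at a new overall lowest speed satisfies the hypothesis on exit speeds automatically.

### E. Necessity of the Hypotheses

We now show that $\varphi$ cannot be replaced by a smaller constant in (A), and that the predecessors' optimality is needed. In this subsection $\gamma<\min\{u_{\max},|u_{\min}|\}$.

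**Lemma 8:** Let $W,T^\circ,J^\circ$ refer to (6) with entry speed $w$, and suppose $W<v_{\max}$ and $T^\circ\ge\varphi$. Suppose an optimal CAV has $v^0\le w$, never falls below $v^0$, and has $J\le J^\circ+D$. Then

$$T\le2T^\circ+D/\beta,\qquad v^m\ge W-(w-v^0)-\sqrt{2DT}. \tag{16}$$

Moreover, for a constant $K_0$ depending only on $\varphi$,

$$v^m-v^0\le\frac{\beta\varphi^2}{2v^m}+K_0(1+T^2)\big(x(t^0+\varphi)-\varphi v^0\big). \tag{17}$$

*Proof:* The bound on $T$ follows from $\beta T\le J$. By Lemma 4, $v\le W$ and $T\ge T^\circ$. Extend $u^\circ$ by zero to $[0,T]$. Integration by parts gives

$$-\int_0^Tu^\circ(u-u^\circ)\,ds=\frac\beta W\big(L-x(t^0+T^\circ)-(w-v^0)T^\circ\big)\le\beta(T-T^\circ).$$

Hence $\frac12\int(u-u^\circ)^2\le J-J^\circ\le D$. The Cauchy–Schwarz inequality completes (16).

Since $u(t^0+)\ge0$, Lemma 3 gives $|u|\le\gamma$, so no limit is active. Fix a smooth nondecreasing function $\chi$ that is $0$ near $s=0$ and $1$ for $s\ge\varphi$. Let

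$$\psi=\tfrac12\chi(s)\big(\varphi^2+(T-s)^2\big).$$

Then $\psi+\varphi\dot\psi\ge\frac12\chi(s)(T-s-\varphi)^2\ge0$ and $\dot\psi(T)=0$. Lemma 7 and integration by parts give

$$v^m-v^0-\int_0^\varphi(v-v^0)\psi'''\,ds\le\frac{\beta\varphi^2}{2v^m}.$$

Since $v\ge v^0$ and $|\psi'''|\le K_0(1+T^2)$, this proves (17). ∎

**Theorem 5:** Fix $\varphi$, $\beta$ and control bounds with $\gamma<\min\{u_{\max},|u_{\min}|\}$.

(i) Let $\delta=0$ and $0<h<\varphi$. There are $L$, speed limits, and a finite stream of optimal CAVs on one road satisfying Assumptions 1–2, with all entry headways equal to $h$, whose last CAV drops below every entry speed in the stream.

(ii) Let $\delta\ge0$. There are $L$, speed limits satisfying (C), and a non-optimal vehicle that enters at a speed $w$ and never decelerates, with the following property. An optimal CAV entering behind it at speed $w$, with a suitable headway greater than $\varphi$ and with Assumption 1 satisfied, drops below $w$.

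*Proof:* Both parts use the comparison control $u=(v_p-v)/\varphi$, which keeps $g$ constant. It satisfies $u+\varphi\dot u=u_p$. Hence $|u|\le\gamma$ whenever $|u(t^0)|\le\gamma$ and $|u_p|\le\gamma$. Squaring and integrating the same equation gives

$$\int u^2\,dt\le\int u_p^2\,dt+\varphi\,u(t^0)^2.$$

(i) Fix $0<w\le\gamma(\varphi-h)$ and $0<\theta<h/\varphi$. For $n=0,\dots,N$, let CAV $n$ enter at time $nh$ with speed $\theta^nw$. Choose $L$ so that $W(w)=N^2$, and set $v_{\max}=2N^2$ and $v_{\min}=\theta^Nw/2$. By (6), $T^\circ$ is of order $N^2$. All constants below are independent of $N$.

Suppose no CAV falls below its own entry speed. We show by induction that, for large $N$, each problem is feasible and satisfies Assumption 1, and that

$$J_n\le J^\circ+5\varphi\beta n,\qquad v_n^m\ge W/2.$$

CAV $0$ follows (6). For $n\ge1$, Assumption 1 holds because $x_{n-1}(nh)\ge h\theta^{n-1}w>\varphi\theta^nw$.

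The comparison control starts in $[0,(w+\gamma h)/\varphi]\subset[0,\gamma]$. Its speed stays in $[\theta^nw,W]$, so it is feasible. Its energy exceeds that of CAV $n-1$ by at most $\varphi\beta$. When it reaches the MP, CAV $n-1$ is at most $(h+\varphi)W$ past the MP and has speed at least $W/2$. It therefore arrives at most $4\varphi$ after CAV $n-1$.

Thus $J_n\le J_{n-1}+5\varphi\beta$. By (16), $T_n=O(N^2)$ and $v_n^m\ge N^2-O(N^{3/2})$, which completes the induction.

Since $h<\varphi$, there is $\rho>0$ with $r:=e^{\rho h}/(1+\varphi\rho)<1$. Choose $M$ with $wt+\gamma t^2/2\le Me^{\rho t}$ for $t\ge0$. For large $N$, no CAV exits before time $Nh+\varphi$. Integrating $x_n+\varphi\dot x_n\le x_{n-1}$ gives, by induction,

$$x_n(t)\le M(1+\varphi\rho)^{-n}e^{\rho t},\qquad nh\le t\le Nh+\varphi.$$

So $x_N(Nh+\varphi)=O(r^N)$. Then (17) gives

$$\tfrac12N^2-w\le O(N^{-2})+O(N^4r^N),$$

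which is false for large $N$. Hence some first CAV falls below its entry speed, which is the lowest entry speed so far. We end the stream with that CAV.

(ii) Take $w$ large, and choose $L$ so that $W(w)=2w$. Then $T^\circ$ is of order $w$. Set $v_{\min}=3w/4$, $v_{\max}=3w$, and use the headway $h=\varphi+(\delta+w^{-2})/w$.

Let the first vehicle cruise at speed $w$ for time $h+\varphi$ and then use the unconstrained solution for the remaining distance. Its speed lies in $[w,2w]$, and its cost is at most $J^\circ+\beta(h+\varphi)$.

The follower has $g(t^0)=w^{-2}>0$. The comparison control is feasible and reaches the MP within $O(1)$ of the first vehicle. The follower's optimal cost is therefore at most $J^\circ+O(1)$.

Suppose it never falls below $w$. Then (16) gives $T=O(w)$ and $v^m\ge2w-O(\sqrt w)$. Constraint (3) gives $x(t^0+\varphi)-\varphi w\le w^{-2}$. So (17) becomes $w-O(\sqrt w)\le O(1)$, which is false for large $w$. ∎

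**Remark 2:** In part (ii), all of (A), (B) and (C) can hold at once. Theorem 1 thus depends on the CAVs' optimizing in sequence, and not only on their having safe predecessors.

## IV. NUMERICAL EXAMPLES

We evaluate the bounds for the parameters used in [1]: $L=400$ m, $\varphi=1.8$ s, $\delta=0$, speeds between $10$ and $30$ m/s, $u_{\max}=-u_{\min}=3.924$ m/s², and $\beta=2.667$. No simulation is involved.

Here $\gamma\approx2.31$ m/s², so (C) holds. It also holds for the larger weight $\alpha=0.41$ used in [1]. Theorem 1 therefore applies to every feasible arrival sequence satisfying Assumptions 1–2. With $\beta=2.667$ and arbitrary speed limits, (B) would hold for $\delta\ge3.75$ m.

**One road.** Let the entry speeds lie in $[12,19]$ m/s. Equation (6) gives $W(19)<30$, and $7/1.8<3.89$. By Theorem 3, any number of CAVs cross the CZ with speeds in $[12,30)$ m/s and accelerations in $[-3.89,2.31]$ m/s². Only Assumption 1 restricts their arrival times.

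**Two roads.** Suppose a yielding CAV enters at $20$ m/s, takes $20$ s, and sets a new lowest exit speed with no limit active. Then (15) gives $v^m+21.15/v^m\ge20$. Since $v^m>10$ m/s, it follows that $v^m>18.8$ m/s.

## V. CONCLUSIONS

Under Assumptions 1–2 and any one of (A), (B), (C), sequential optimal control creates no new lowest speed in the interior of the control zone. The bound is independent of the number of CAVs and of constrained arcs. On one road, under the conditions of Theorem 3, it also guarantees feasibility and keeps all vehicle limitations inactive. The headway threshold in (A) is sharp, and one non-optimal vehicle can invalidate the bound.

We have not shown that the constants in (B) and (C) are the best possible. For two roads, feasibility is assumed, and the exit speed bound (15) involves the travel time. A bound in terms of the arrival data alone remains open.
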